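# Sparsity of dominance-constrained portfolios in a sampled one-factor market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the sample mean return of a long-only portfolio of $N$ assets, subject to second order dominance over the equally weighted portfolio in $n$ observations. The returns follow a one-factor model with exchangeable normal residuals, and the factor density has a Lipschitz logarithmic derivative. For $N/\sqrt n\to\infty$ and $\log N=n^{o(1)}$ we find the asymptotic number of assets in the optimal portfolio, with the exact constant, and the limit law of their weights. If the reversed hazard rate of the factor is bounded, this number is of order $\sqrt{n/\log(N/\sqrt n)}$, and the portfolio is asymptotically given by an explicit ranking rule. The optimal utility function has a comparable number of break points. If the reversed hazard rate has a well separated maximum, only one of them survives in the limit after rescaling.

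**Key words.** Stochastic Programming – Stochastic Dominance – Portfolio Optimization – Duality – Sparsity

## 1. Introduction

Stochastic dominance constraints compare a random outcome with an entire reference distribution. They were introduced by Dentcheva and Ruszczyński [3, 4], who showed that their Lagrange multipliers are concave nondecreasing utility functions. In applications the distributions are replaced by samples, and both the solution and its multiplier become random.

We study the portfolio problem of [4, Section 6]:

$$\max\ \frac1n\sum_{j=1}^n (Qz)_j \tag{1}$$

$$\text{subject to }\ \sum_{j=1}^n\big(\eta-(Qz)_j\big)_+\le\sum_{j=1}^n(\eta-y_j)_+\quad\text{for all }\eta\in\mathbb R, \tag{2}$$

$$z\in Z=\{z\in\mathbb R^N_+:\ z_1+\dots+z_N=1\}. \tag{3}$$

The entry $q_{jk}$ of $Q$ is the return of asset $k$ in period $j$, and $y_j$ is the return of the benchmark.

In the experiment of [4], with $N=719$ and $n=616$, the optimal portfolio contains only 22 assets, and the fastest growing asset receives a weight of 7%. Roman, Mitra and Zverovich [12] report that related models also select few assets. Nothing in the model asks for this. Constraint (2) rewards diversification, and Carathéodory's theorem only bounds the number of assets by $n+1$. We ask how many assets are held, which ones, and what this implies for the multipliers.

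We answer these questions for the model of Section 2. The benchmark is the equally weighted portfolio. Its return has a positive density $f$, with $(\log f)'$ Lipschitz, and distribution function $F$. The residual returns are normal with scale $\sigma$, and the true mean returns may differ at the order of the sampling error, with variance ratio $\rho\ge0$. We assume that $N/\sqrt n\to\infty$ and $\log N=n^{o(1)}$, which includes $N$ proportional to $n$.

If $s_*=\sup f/F$ is finite, the number $\hat K$ of assets held satisfies, in probability,

$$\hat K\ \sim\ \sigma s_*\sqrt{\frac{n}{2(1+\rho)\log(N/\sqrt n)}}. \tag{4}$$

Thus a larger market leads to a smaller portfolio. The weights are then close to $\hat K^{-1}\log(\hat K/k)$, where $k\le\hat K$ is the rank of the sample mean of the asset. We also find the asymptotics of $\hat K$ when $s_*=\infty$. For a normal benchmark a factor of order $\sqrt{\log\log(N/\sqrt n)}$ appears.

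Formula (4) has a heuristic explanation. A portfolio with these weights has residual variance about $2\sigma^2/\hat K$, which raises the expected shortfall below $\eta$ by about $\sigma^2f(\eta)/\hat K$. An excess return $V$ lowers it by about $VF(\eta)$. One therefore expects $\hat KV\approx\sigma^2s_*$. A proof must allow for the fact that the portfolio is fitted to the same sample on which (2) is imposed. Moreover, changing $\hat K$ by a constant factor changes the attainable return only in a lower order term, and an approximation of the portfolio in norm does not bound its support from above.

The sampling theory of Hu, Homem-de-Mello and Mehrotra [7] and of Post [11] concerns a fixed number of decision variables. Arvanitis, Scaillet and Topaloglou [1] impose sparsity in a dominance model and estimate the resulting loss. Supports of solutions have been studied for random quadratic programs on the simplex [2] and, by the replica method, for minimum variance portfolios [8]. We are not aware of an earlier asymptotic formula for the support under a dominance constraint.

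Our main tool is Gordon's comparison inequality [6, 13]. The idea of applying it to the dual slack variables in order to bound a support is due to Miolane and Montanari [10], who used it for the Lasso. The monotone version of the score function in Section 3 is the one studied by Feng, Kao, Xu and Samworth [5].

Section 2 describes the model and relates the multipliers to the number of assets. Section 3 collects auxiliary estimates, and Section 4 bounds the primal and dual objectives. The main theorems are in Section 5, and examples follow in Section 6.

## 2. The model and the dual problem

For a vector $x$ we write $x_{(1)}\le x_{(2)}\le\cdots$ and $x_{[1]}\ge x_{[2]}\ge\cdots$ for its ordered components, and $|x|$ for its Euclidean norm. Limits are taken as $n\to\infty$, and *with high probability* means with probability tending to one. Positive constants $C$ depend only on $f$, $\sigma$ and $\rho$. The standard normal distribution function is $\Phi$. If $\psi$ is a function on $\mathbb R$, then $\mathbb E\psi$ stands for $\mathbb E\psi(Y)$, where $Y$ has density $f$.

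Let $y_1,\dots,y_n$ be independent copies of $Y$. Let $\Xi=(\xi_{jk})$, $0\le j\le n$, $1\le k\le N$, be a matrix of independent standard normal variables, independent of $y$. For fixed $\sigma>0$ and $\rho\ge0$ we set

$$q_{jk}=y_j+\sigma\Big(\varepsilon_{jk}-\frac1N\sum_{l=1}^N\varepsilon_{jl}\Big),\qquad \varepsilon_{jk}=\xi_{jk}+\sqrt{\rho/n}\;\xi_{0k}. \tag{5}$$

The term with $\xi_{0k}$ is a permanent excess return of asset $k$. The equally weighted portfolio $\tilde z$ satisfies $Q\tilde z=y$, so it is feasible. Throughout the paper we assume:

**(A)** The density $f$ is positive, and the score $s=(\log f)'$ exists and is Lipschitz continuous.

**(B)** $N/\sqrt n\to\infty$ and $\log N=n^{o(1)}$.

Let $\bar y$ be the mean of the $y_j$, and let $m(z)=\frac1n\sum_j(Qz)_j-\bar y$. We denote by $\hat z$ any optimal solution of (1)–(3) and by $\hat K$ the number of its positive components, and we put $V=m(\hat z)$.

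It is classical [9] that (2) is equivalent to

$$\sum_{j\in S}(Qz)_j\ge y_{(1)}+\dots+y_{(|S|)}\quad\text{for all nonempty }S\subseteq\{1,\dots,n\}. \tag{6}$$

The dual functional of [4] has the form

$$D(u,\theta)=\max_k\frac1n\sum_{j}(1+\theta_j)q_{jk}+\frac1n\sum_j\sup_{x\in\mathbb R}\big[u(x)-u(y_j)-\theta_jx\big]. \tag{7}$$

Here $\theta\in\mathbb R^n_+$ is the multiplier of the splitting constraints, and $u$ is concave, nondecreasing and piecewise linear, with break points among the $y_j$. As the problem is polyhedral, the minimum of $D$ is attained and equals $\bar y+V$ [4, Sections 5–6]. We denote any minimizer by $(\hat u,\hat\theta)$ and set $\hat\psi=1+\hat\theta$.

For $\psi\in\mathbb R^n$ define

$$\ell(\psi)=\sum_i\psi_{[i]}y_{(i)}=\min_\pi\sum_j\psi_jy_{\pi(j)},\qquad d(\psi)=\frac1n\Big[\max_k(Q^T\psi)_k-\ell(\psi)\Big],$$

where $\pi$ runs over permutations. Integrating (6) over the level sets of $\psi-1$, we obtain for all feasible $z$ and all $\psi\ge1$

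$$m(z)\le\frac1n\big[\langle\psi,Qz\rangle-\ell(\psi)\big]\le d(\psi). \tag{8}$$

**Lemma 1.** *We have $d(\hat\psi)=V$. Moreover:*

(a) *every asset held by $\hat z$ maximizes $(Q^T\hat\psi)_k$;*

(b) *for $z=\hat z$, inequality (6) is an equation on each nonempty set $\{j:\hat\theta_j>c\}$, $c\ge0$;*

(c) *$\hat\theta_{[i]}\in\partial\hat u(y_{(i)})$ for all $i$.*

*Proof.* In (7) choose $x=y_{(i)}$ in the term with the $i$th largest $\hat\theta_j$. This gives $V=D(\hat u,\hat\theta)-\bar y\ge d(\hat\psi)$. By (8) equality holds, so the chosen points attain the suprema, which is (c). Both inequalities in (8) are then equations at $(\hat z,\hat\psi)$, which gives (a) and (b). □

A standard nondegeneracy argument now ties the multipliers to the number of assets.

**Theorem 1.** *The following holds almost surely. If $\hat K<N$, then $\hat\theta$ takes exactly $\hat K$ distinct values, and $\hat u$ has at least $(\hat K-1)/2$ and at most $2\hat K$ break points.*

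*Proof.* Let $B_1,\dots,B_p$ be the sets on which $\hat\theta$ is constant, in decreasing order of its values, and let $M_{ik}=\sum_{j\in B_i}q_{jk}$. Given $y$, any $N-1$ columns of $Q$ have a joint density. Hence, for a fixed partition and fixed fewer than $N$ columns, a nonzero polynomial in the $M_{ik}$ is almost surely nonzero. There are finitely many partitions and sets of columns.

By Lemma 1(b), $\sum_kM_{ik}\hat z_k=c_i$ for $i<p$, where $c_i$ depends only on $y$ and on the sizes of the blocks. If $p>\hat K$, the square matrix $(M_{ik}-c_i)$, with $i\le\hat K$ and $k$ in the support of $\hat z$, is singular. If $p<\hat K$, take $p+1$ assets from the support. By Lemma 1(a), the square matrix with rows $(M_{1k},\dots,M_{pk},1)$ is singular. Both events have probability zero, so $p=\hat K$.

The $y_j$ are almost surely distinct, and we apply Lemma 1(c). If $\hat\theta_{[i]}>\hat\theta_{[i+1]}$, then $y_{(i)}$ or $y_{(i+1)}$ is a break point. If $\hat\theta_{[i-1]}=\hat\theta_{[i+1]}$, then $y_{(i)}$ is not. The two bounds follow. □

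## 3. Auxiliary estimates

**Lemma 2.** *The variable $s(Y)$ has mean zero and all moments. The density $f$ is Lipschitz continuous, and*

$$f(\eta+x)\le C\,F(\eta)^{3/4}e^{Cx^2}\quad\text{for all }\eta,x\in\mathbb R. \tag{9}$$

*Proof.* Let $L$ be the Lipschitz constant of $s$. Then

$$e^{xs(\eta)-Lx^2/2}\le f(\eta+x)/f(\eta)\le e^{xs(\eta)+Lx^2/2}.$$

Multiply the left inequality by $f(\eta)$. Integration in $\eta$ gives $\mathbb Ee^{xs}\le e^{Lx^2/2}$, which proves the first assertion. Integration in $x$ gives $fe^{s^2/(2L)}\le C$, so $f'=sf$ is bounded.

By Hölder's inequality, $f(\eta)=\int_{-\infty}^\eta sf\le CF(\eta)^{5/6}$. Since $xs\le s^2/(20L)+5Lx^2$, the right inequality yields $f(\eta+x)\le Cf(\eta)^{9/10}e^{6Lx^2}$. This proves (9). □

Let $\phi=f\circ F^{-1}$, with $\phi(0)=\phi(1)=0$, so that $\phi'\circ F=s$. Let $\hat\phi$ be the least concave majorant of $\phi$ on $[0,1]$, and put $\bar s=\hat\phi'\circ F$, as in [5].

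At interior points of contact $\hat\phi$ and $\phi$ have the same derivative, and on each complementary interval $\hat\phi$ is affine. Thus $\bar s$ is continuous and is obtained by averaging $s$ over disjoint intervals. It follows that $\bar s$ is nonincreasing and Lipschitz, and that it has mean zero and all moments. Its supremum is $\hat\phi'(0+)=s_*$. Since $0\le\phi\le\hat\phi$, every nonincreasing square integrable function $\psi$ satisfies

$$0\le\mathbb E[\psi s]\le\mathbb E[\psi\bar s], \tag{10}$$

with equality on the right if $\psi$ is a function of $\bar s$.

We can now define the predicted number $K$ of assets. Set

$$t=\sqrt{2\log(N/\sqrt n)},\qquad T=t\sqrt{1+\rho},\qquad \vartheta=(\lambda\bar s-1)_+,$$

where $\lambda>0$ and $K$ are determined by

$$\mathbb E[\vartheta(1+\vartheta)]=T^{-2},\qquad K=\frac{\sigma\sqrt n}{\lambda T}. \tag{11}$$

The expected value in (11) is continuous and unbounded in $\lambda$, vanishes at $0$, and is strictly increasing once it is positive. Hence $\lambda$ exists and is unique. The predicted weights are

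$$z_k^\circ=K^{-1}\big(\log(K/k)\big)_+,\qquad k=1,\dots,N.$$

Dividing all returns by $\sigma$ changes neither $K$ nor the solutions. In the proofs we therefore take $\sigma=1$.

Since $T\to\infty$ and $T^{-2}\le\lambda^2\mathbb E\bar s^2$, we have $1/(Ct)\le\lambda\le C$. Define $b$ by $1-\Phi(b)=K/N$. Assumption (B) gives

$$t=n^{o(1)},\qquad K=n^{1/2+o(1)},\qquad K/N\to0,\qquad b\sim t. \tag{12}$$

We use the norm $\|\psi\|_\rho=\big(\mathbb E\psi^2+\rho(\mathbb E\psi)^2\big)^{1/2}$ and the notation

$$\alpha=\frac{1+\rho}{1-\rho\,\mathbb E\vartheta},\qquad \psi^*=1+\alpha\vartheta,\qquad \nu=\|\psi^*\|_\rho,\qquad r=\mathbb E[\psi^*s].$$

By (10) and (11),

$$\alpha\to1+\rho,\qquad \nu\to\sqrt{1+\rho},\qquad r=\frac{\alpha}{\lambda T^2}. \tag{13}$$

**Lemma 3.** *For all nonincreasing square integrable functions $\psi\ge1$,*

$$\|\psi\|_\rho-\frac{\alpha\lambda}{\nu}\,\mathbb E[\psi s]\ \ge\ \nu-\frac{\alpha\lambda r}{\nu}\ =\ \nu\Big(1-\frac{1+o(1)}{t^2}\Big).$$

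*Proof.* The choice of $\alpha$ gives $\psi^*+\rho\,\mathbb E\psi^*=\alpha\max(1,\lambda\bar s)$. By the Cauchy–Schwarz inequality for $\|\cdot\|_\rho$ and by (10),

$$\nu\|\psi\|_\rho-\alpha\lambda\,\mathbb E[\psi s]\ge\alpha\,\mathbb E[\psi(1-\lambda\bar s)_+]\ge\alpha\,\mathbb E(1-\lambda\bar s)_+.$$

Both inequalities are equations for $\psi=\psi^*$. The asymptotic expression follows from (13). □

The next lemma describes the largest components of a normal vector.

**Lemma 4.** *Let $g$ be standard normal in $\mathbb R^N$, with components numbered in decreasing order, and let $e_k=t(g_k-b)$. For each fixed $c>0$,*

$$\sum_{k\le\lceil cK\rceil}\big(e_k-\log(K/k)\big)^2=o_P(K). \tag{14}$$

*Moreover, if $\varkappa\to1$, then uniformly in $z\in Z$*

$$t\big(\langle g,z\rangle-b\big)-\frac{\varkappa}{2}K|z|^2\le1-\frac14K|z-z^\circ|^2+o_P(1). \tag{15}$$

*Proof.* The function $\Lambda=-\log(1-\Phi)$ is convex, and $\Lambda'(x)\sim x$ as $x\to\infty$. The numbers $U_k=1-\Phi(g_k)$ are uniform order statistics, and $\Lambda(g_k)-\Lambda(b)=\log(K/(NU_k))$.

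Fix $\epsilon<1/2$. For $\epsilon K\le k\le\lceil cK\rceil$ we have $NU_k/k\to1$ uniformly, in probability. By the mean value theorem and (12), $e_k-\log(K/k)\to0$ uniformly in this range.

For $k<\epsilon K$, with high probability, $U_k\le2\epsilon K/N$ and $0\le e_k\le2\log(K/(NU_k))$. The sum of $\log^2(K/(NU_k))$ over all $k$ with $U_k\le2\epsilon K/N$ has mean $K\int_0^{2\epsilon}\log^2x\,dx$. Letting $\epsilon\downarrow0$ we obtain (14).

With high probability $e_k\le0$ for $k>2K$. By (14), the vector $(e-Kz^\circ)_+$ has norm $o_P(\sqrt K)$. Hence, for $z\in Z$,

$$t(\langle g,z\rangle-b)=\langle e,z\rangle\le K\langle z^\circ,z\rangle+o_P(1)\sqrt K|z|.$$

Completing the square and using $K|z^\circ|^2\to\int_0^1\log^2x\,dx=2$ gives (15). □

With a vector $\psi\in\mathbb R^n$ we associate the nonincreasing step function $\tilde\psi(\eta)=\psi_{[\lceil nF(\eta)\rceil]}$. The distribution of $\tilde\psi(Y)$ is the empirical distribution of the components of $\psi$. The following lemma bounds the effect of independent noise on all dominance inequalities at once, including those in the extreme tail.

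**Lemma 5.** *Let $h$ be standard normal in $\mathbb R^n$ and independent of $y$, and let $\tau=n^{-1/4+o(1)}$ be deterministic. With high probability, for all $\psi\in\mathbb R^n_+$,*

$$\frac1n\big[\langle\psi,y+\tau h\rangle-\ell(\psi)\big]\ge-\frac{\tau^2}{2}\,\mathbb E[\tilde\psi s]-\tau^2n^{-1/40}\|\tilde\psi\|_0.$$

*Proof.* Put $w=y+\tau h$. It suffices to prove that, with high probability, for all $k$

$$\frac1n\sum_{i\le k}\big(y_{(i)}-w_{(i)}\big)\le\frac{\tau^2}2\Big[\phi(k/n)+n^{-1/40}(k/n)^{2/3}\Big]. \tag{16}$$

Indeed, $\langle\psi,w\rangle\ge\sum_i\psi_{[i]}w_{(i)}$. The assertion then follows by summation by parts and the Cauchy–Schwarz inequality, because the derivative of $x^{2/3}$ has norm less than $2$ in $\mathcal L_2(0,1)$.

For every $\eta$ we have $\sum_{i\le k}w_{(i)}\ge k\eta-\sum_j(\eta-w_j)_+$. The same relation for $y$ is an equation at $\eta=y_{(k)}$. Thus the left side of (16) is at most $\frac\tau n\sum_jX_j(y_{(k)})$, where

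$$X_j(\eta)=\tau^{-1}\big[(\eta-w_j)_+-(\eta-y_j)_+\big].$$

For fixed $\eta$, Taylor's formula gives

$$\mu(\eta):=\tau\,\mathbb EX_j(\eta)=\tau^2\,\mathbb E\Big[h_j^2\int_0^1(1-x)f(\eta+x\tau h_j)\,dx\Big].$$

By Lemma 2,

$$|\mu-\tau^2f/2|\le C\tau^3,\qquad 0\le\mu\le C\tau^2F^{3/4}. \tag{17}$$

We have $|X_j(\eta)|\le|h_j|$, and $X_j(\eta)=0$ if $y_j>\eta+\tau|h_j|$. By (9), $\mathbb E[X_j^2e^{|X_j|}]\le C(F+\tau F^{3/4})$. Put $v=1+n(F+\tau F^{3/4})$. The inequality $e^x\le1+x+x^2e^{|x|}$ yields

$$\mathbb E\exp\big(X_j/\sqrt v\big)\le\exp\big(\mu/(\tau\sqrt v)+C/n\big).$$

Now condition on $y_l$ and take $\eta=y_l$. The terms with $j\ne l$ are independent, and the remaining one is at most $|h_l|$. By Markov's inequality,

$$\frac\tau n\sum_jX_j(y_l)\le\mu(y_l)+\frac{2\tau\log n}{n}\sqrt{v(y_l)} \tag{18}$$

with probability at least $1-Cn^{-2}$. So (18) holds for all $l$ with high probability.

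Also with high probability, $|F(y_{(k)})-k/n|\le n^{-1/2}\log n$ and $F(y_{(k)})\le(k/n)\log^2n$ for all $k$. Then $v(y_{(k)})\le n^{o(1)}k$, and the last term of (18) is at most $\tau^2n^{-1/12+o(1)}(k/n)^{2/3}$.

Since $\phi'$ is square integrable, $\phi$ is Hölder continuous with exponent $1/2$. Hence (17) gives

$$\mu(y_{(k)})-\frac{\tau^2}2\phi(k/n)\le\tau^2n^{o(1)}\min\{n^{-1/4},(k/n)^{3/4}\}\le\tau^2n^{-1/36+o(1)}(k/n)^{2/3}.$$

This proves (16). □

## 4. Bounds on the primal and dual objectives

We use Gordon's inequality in the following form ([6], [13, Theorem II.1(i)]; see [10] for the version with auxiliary variables). Let $I$ and $J$ be compact subsets of Euclidean spaces. Let $a:I\to\mathbb R^{n+1}$, $p:J\to\mathbb R^N$ and $\chi:I\times J\to\mathbb R$ be continuous. Put

$$X_{ij}=\langle a_i,\Xi p_j\rangle+\chi_{ij},\qquad X'_{ij}=|a_i|\langle g,p_j\rangle+|p_j|\langle(h_0,h),a_i\rangle+\chi_{ij},$$

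where $g\in\mathbb R^N$ and $(h_0,h)\in\mathbb R^{n+1}$ are independent standard normal vectors. Then, for every real $c$,

$$P\big[\min_i\max_jX_{ij}<c\big]\le2P\big[\min_i\max_jX'_{ij}\le c\big], \tag{19}$$

$$P\big[\max_j\min_iX_{ij}>c\big]\le2P\big[\max_j\min_iX'_{ij}\ge c\big]. \tag{20}$$

Inequality (20) follows from (19) by transposition and a change of sign. Neither requires convexity.

We apply them conditionally on $y$. If the components of $z$ sum to one, (5) gives

$$n^{-1/2}\langle\psi,Qz-y\rangle=\langle a(\psi),\Xi(z-\tilde z)\rangle,\qquad a(\psi)=\big(\sqrt\rho\,\mathbb E\tilde\psi,\ n^{-1/2}\psi\big),$$

and $|a(\psi)|=\|\tilde\psi\|_\rho$. The passage from $X$ to $X'$ therefore replaces $n^{-1/2}[\langle\psi,Qz\rangle-\ell(\psi)]$ by

$$A(\psi,z)=\|\tilde\psi\|_\rho\langle g,z-\tilde z\rangle+\tau h_0\sqrt\rho\,\mathbb E\tilde\psi+n^{-1/2}\big[\langle\psi,y+\tau h\rangle-\ell(\psi)\big], \tag{21}$$

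where $\tau^2=|z-\tilde z|^2=|z|^2-1/N$. Note that $\langle g,\tilde z\rangle=o_P(1/t)$.

Define $\delta(z)=\min\big\{1,\,K\sum_k(z_{[k]}-z^\circ_k)^2\big\}$.

**Proposition 1.** *Fix $\epsilon>0$. With high probability, every feasible portfolio $z$ satisfies*

$$\sqrt n\,m(z)\le\nu\Big[b+\frac{1+\epsilon-\delta(z)/4}{t}\Big].$$

*Proof.* Denote the right side by $\Gamma(z)$, and let $I=\{\psi\ge1:|\psi|\le n\}$. By (8) and (20), it suffices to show that, with high probability, every $z\in Z$ admits $\psi\in I$ with $A(\psi,z)<\Gamma(z)$.

For $\tau=|z-\tilde z|\le1$ we choose $\psi^\tau_j=\psi^*(y_j+\tau h_j)$. The Lipschitz constant and the moments of $\psi^*$ are bounded uniformly in $n$. Hence, uniformly in $\tau\le1$,

$$\|\tilde\psi^\tau\|_\rho=\nu+O_P(\tau+n^{-1/2}). \tag{22}$$

In particular, all $\psi^\tau$ belong to $I$ with high probability.

Let $v$ be a primitive of $\psi^*$. It is concave, so $\psi^*(w)(w-x)\le v(w)-v(x)$ for all $w$ and $x$. Consequently,

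$$\frac1n\big[\langle\psi^\tau,y+\tau h\rangle-\ell(\psi^\tau)\big]\le H(\tau):=\frac1n\sum_j\big[v(y_j+\tau h_j)-v(y_j)\big].$$

The function $H$ is concave, $H(0)=0$, and $H'(\tau)$ has variance at most $C/n$. Gaussian integration by parts gives

$$\mathbb EH'(\tau)=\tau\,\mathbb E(\psi^*)'(Y+\tau h_1)=-r\tau+O(\tau^2).$$

In the last step we used the identity $\mathbb E(\psi^*)'=-r$, the boundedness of $(\psi^*)'$, and the estimate $\int|f(\eta+x)-f(\eta)|\,d\eta\le|x|\,\mathbb E|s|$. Put $\tau_1=n^{-1/5}$. Integrating in $\tau$ we obtain

$$\sup_{\tau\le\tau_1}\big|H(\tau)+r\tau^2/2\big|=O_P(n^{-3/5}). \tag{23}$$

By (22) and (B), the first two terms of $A(\psi^\tau,z)$ are at most $n^{o(1)}$, uniformly in $z$, with high probability. We distinguish two cases.

*Case 1: $\tau>\tau_1$.* By (13), $r\ge n^{-o(1)}$. Concavity and (23) give $\sqrt nH(\tau)\le\sqrt nH(\tau_1)\le-n^{1/10-o(1)}$. Thus $A(\psi^\tau,z)<0<\Gamma(z)$.

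*Case 2: $\tau\le\tau_1$.* By (22) and (23), uniformly in $z$,

$$A(\psi^\tau,z)\le\nu\Big[\langle g,z\rangle-\frac{\varkappa K}{2t}|z|^2\Big]+o_P(1/t),\qquad \varkappa=\frac{t\sqrt n\,r}{K\nu}=\frac{t\alpha}{T\nu}\to1.$$

We apply (15), noting that sorting $z$ does not increase its distance to $z^\circ$. This gives $A(\psi^\tau,z)\le\Gamma(z)-\nu(\epsilon-o_P(1))/t$. □

The dual bound is obtained by testing $d$ against portfolios with prescribed weights. An asset that attains the maximum in $d(\psi)$ may be given a negative weight. A large support therefore forces a large dual value.

**Proposition 2.** *Fix $c>0$, $\beta\ge0$ and $\epsilon>0$. With high probability the inequality*

$$\sqrt n\,d(\psi)\ge\Big[b+\frac{1+\beta-\log c-\epsilon}{t}\Big]\|\tilde\psi\|_\rho-\Big[\frac{1+\beta^2}{2c}+\epsilon\Big]\lambda T\,\mathbb E[\tilde\psi s] \tag{24}$$

*holds*

(a) *for all $\psi\ge1$, if $\beta\le1$;*

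(b) *for all $\psi\ge1$ such that at least $cK$ components of $Q^T\psi$ are maximal, if $\beta>1$.*

*Proof.* Let $\kappa=\lceil cK\rceil$, and let $m_\kappa=\kappa^{-1}\sum_{k\le\kappa}\log(\kappa/k)$, so that $m_\kappa<1$ and $m_\kappa\to1$. Define $\omega\in\mathbb R^N$ by

$$\omega_k=\kappa^{-1}\big[1+\beta(\log(\kappa/k)-m_\kappa)\big]\quad\text{for }k\le\kappa,$$

and $\omega_k=0$ otherwise. The components sum to one. The first $\kappa$ of them are nonincreasing, and they are positive if $\beta\le1$. Riemann sums and (14) give

$$K|\omega|^2\to\frac{1+\beta^2}{c},\qquad \sum_k\omega_kg_{[k]}=b+\frac{1+\beta-\log c+o_P(1)}{t}. \tag{25}$$

Let $J$ be the set of all permutations of $\omega$. Let $I$ be the compact set of pairs $(\psi,\zeta)\in\mathbb R^n\times\mathbb R^N$ with $\psi\ge1$, $|\psi|\le M$ and $|\zeta|\le M$. In case (b) we also require that $\zeta$ have at least $\kappa$ maximal components. Denote the right side of (24) by $\Gamma(\psi)$, and consider

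$$X=n^{-1/2}\Big[\langle\psi,Qz\rangle-\ell(\psi)+\max_k\zeta_k-\langle\zeta,z\rangle\Big]-\Gamma(\psi).$$

For $\zeta=Q^T\psi$ this equals $\sqrt n\,d(\psi)-\Gamma(\psi)$, whatever $z\in J$. We shall show that $\min_I\max_JX'\ge0$ on an event of high probability that does not depend on $M$. The assertion then follows from (19), by letting the threshold increase to $0$ and $M\to\infty$.

Given $(\psi,\zeta)\in I$, we construct $z\in J$ as follows. Let $\kappa_0$ be the number of positive components of $\omega$. Assign them, in order, to the $\kappa_0$ largest components of $g$. If $\kappa_0<\kappa$, we are in case (b), and at least $\kappa-\kappa_0$ of the other assets maximize $\zeta$. Assign $\omega_{\kappa_0+1},\dots,\omega_\kappa$ to such assets, in decreasing order of $g$. The $i$th of them has a nonpositive weight, and its component of $g$ is at most $g_{[\kappa_0+i]}$. Therefore

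$$\langle g,z\rangle\ge\sum_k\omega_kg_{[k]},\qquad \langle\zeta,z\rangle\le\max_k\zeta_k.$$

The number $\tau^2=|\omega|^2-1/N$ is the same for all $z\in J$, and by (12) Lemma 5 applies to it. From (21) we obtain

$$X'+\Gamma(\psi)\ge\Big[\sum_k\omega_kg_{[k]}-\langle g,\tilde z\rangle-\tau|h_0|-\sqrt n\,\tau^2n^{-1/40}\Big]\|\tilde\psi\|_\rho-\frac{\sqrt n\,\tau^2}{2}\,\mathbb E[\tilde\psi s].$$

The last three terms in the bracket are $o_P(1/t)$. By (11) and (25), $\sqrt n\,\tau^2/2\sim\lambda T(1+\beta^2)/(2c)$. Since $\mathbb E[\tilde\psi s]\ge0$, the right side is at least $\Gamma(\psi)$ for all $\psi$, with high probability. □

## 5. The optimal portfolio and the optimal utility function

The limits in this section hold in probability, for every choice of optimal primal and dual solutions.

**Theorem 2.** *Assume (A) and (B), and let $K$ be defined by (11). Then*

$$\frac{\hat K}{K}\to1,\qquad K\sum_{k=1}^N\big(\hat z_{[k]}-z_k^\circ\big)^2\to0,\qquad \frac{\sqrt n\,V}{\sigma T}\to1.$$

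*Proof.* Let $c$ and $\beta$ satisfy $1+\beta^2<2c$, and suppose that (24) holds at $\hat\psi$. By (12) and (13), $b\alpha\lambda/\nu\sim\lambda T$. For small $\epsilon$ and large $n$, the coefficient of $\mathbb E[\tilde\psi s]$ in (24) is thus at most $\alpha\lambda/\nu$ times the coefficient of $\|\tilde\psi\|_\rho$. Lemmas 1 and 3 yield

$$\sqrt n\,V\ge\nu\Big[b+\frac{\beta-\log c-\epsilon-o(1)}{t}\Big]. \tag{26}$$

Take $c=1$ and $\beta<1$ close to $1$. By Proposition 2(a), inequality (26) holds with high probability. Comparing it with Proposition 1 we obtain

$$\sqrt n\,V=\nu\Big[b+\frac{1+o_P(1)}{t}\Big],\qquad \delta(\hat z)\to0. \tag{27}$$

This proves the second and third assertions.

If $\hat K\le cK$ for a fixed $c<1$, then

$$K\sum_k(\hat z_{[k]}-z_k^\circ)^2\ge\frac1K\sum_{cK<k\le K}\log^2(K/k)\to\int_c^1\log^2x\,dx>0.$$

By (27), this event has probability tending to zero.

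Finally, fix $c>1$. Since $(1+x)^2<2e^x-1$ for $x>0$, we can choose $\beta$ with

$$1+\log c<\beta<\sqrt{2c-1}.$$

If $\hat K\ge cK$, Lemma 1(a) shows that at least $cK$ components of $Q^T\hat\psi$ are maximal. Outside an event of vanishing probability, Proposition 2(b) then gives (26) with $\beta-\log c>1$. For small $\epsilon$ this contradicts (27). Hence $\hat K<cK$ with high probability. □

The first two assertions imply that the empirical distribution of the positive numbers $\hat K\hat z_k$ converges to the standard exponential law. They also imply that the largest weight tends to zero. Since $K/N\to0$, Theorem 1 applies with high probability. Thus $\hat\theta$ takes $(1+o_P(1))K$ distinct values, and the number of break points of $\hat u$ is of order $K$.

If the reversed hazard rate $f/F$ is bounded, the description becomes explicit.

**Theorem 3.** *Assume (A), (B) and $s_*=\sup f/F<\infty$.*

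(i) *Formula (4) holds, and $\hat KV\to\sigma^2s_*$.*

(ii) *If the assets are numbered in decreasing order of their sample mean returns, then $\sum_k|\hat z_k-z_k^\circ|\to0$.*

(iii) *Suppose that $f/F$ attains $s_*$ at exactly one point $\eta_*$, and that $\limsup_{\eta\to-\infty}f(\eta)/F(\eta)<s_*$. Then both one-sided derivatives of $\hat u$ satisfy*

$$t^2\hat u'(\eta)\to\begin{cases}1/F(\eta_*)&\text{for }\eta<\eta_*,\\ 0&\text{for }\eta>\eta_*.\end{cases}$$

*Proof.* The expected value in (11) is positive exactly when $\lambda s_*>1$. Hence $\lambda\to1/s_*$, and (i) follows from Theorem 2.

We have $0\le\vartheta\le\lambda s_*-1\to0$. Thus $\mathbb E\vartheta\sim T^{-2}$ and $\mathbb E\vartheta^2=o(T^{-2})$, so that $\nu=\sqrt{1+\rho}\,\big(1+(1+o(1))t^{-2}\big)$. Relation (27) becomes

$$\frac{\sqrt n\,V}{\sqrt{1+\rho}}=b+\frac{2+o_P(1)}{t}. \tag{28}$$

The vector $g=\Xi^Ta(1)/\sqrt{1+\rho}$ is standard normal, and it orders the assets in the same way as their sample means. The left side of (28) equals $\langle g,\hat z-\tilde z\rangle$. By Theorem 2, $K|\hat z|^2\to2$. For $z=\hat z$ and $\varkappa=1$ the left side of (15) therefore tends to $1$, and so $K|\hat z-z^\circ|^2\to0$. The vector $\hat z-z^\circ$ has at most $\hat K+K$ nonzero components. The Cauchy–Schwarz inequality gives (ii).

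To prove (iii), put $\hat\theta_{[n+1]}=0$. Let $\pi$ be the measure on $(0,1]$ with mass $t^2(i/n)(\hat\theta_{[i]}-\hat\theta_{[i+1]})$ at $i/n$, and let $|\pi|$ be its total mass. Set $R(x)=\phi(x)/(s_*x)$, so that $0\le R\le1$. For $\psi=\hat\psi$, summation by parts gives

$$\mathbb E\tilde\psi=1+t^{-2}|\pi|,\qquad \mathbb E[\tilde\psi s]=t^{-2}s_*\int R\,d\pi.$$

We apply Proposition 2(a) with $\beta=1$, and use $\|\tilde\psi\|_\rho\ge\sqrt{1+\rho}\,\mathbb E\tilde\psi$. Comparison with (28) shows that, for each fixed $c>0$,

$$\int\Big(1-\frac Rc\Big)d\pi\le\log c+o_P(1)(1+|\pi|). \tag{29}$$

The choice $c=2$ shows that $|\pi|$ is bounded in probability. The choice $c=1$ then gives $\int(1-R)\,d\pi\to0$. By assumption, $R$ is bounded away from $1$ outside every neighborhood of $F(\eta_*)$, so $\pi$ concentrates at this point.

Inequality (29) now reads $(1-1/c)|\pi|\le\log c+o_P(1)$. Letting $c$ tend to $1$ from both sides we obtain $|\pi|\to1$. Thus $\pi$ converges to the unit mass at $F(\eta_*)$.

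Finally, $t^2\hat\theta_{[i]}=\int_{[i/n,1]}x^{-1}d\pi(x)$. By Lemma 1(c), the one-sided derivatives of $\hat u$ at $\eta$ lie between two values $\hat\theta_{[i]}$ with $i/n\to F(\eta)$. This proves (iii). □

Under the assumptions of (iii), the utility function has $n^{1/2+o(1)}$ break points. Nevertheless, $t^2(\hat u(\eta)-\hat u(\eta_*))$ converges locally uniformly to the single shortfall function $-(\eta_*-\eta)_+/F(\eta_*)$. This limit does not depend on $\sigma$ or $\rho$.

## 6. Examples

*Student benchmark.* Assumption (A) holds, and $f/F$ tends to zero at both ends of the line. The ratio $f(\eta)/F(\eta)$ is the mean of $s(Y)$ given $Y\le\eta$, and its stationary points solve $s=f/F$. They can only lie in the interval where $s$ is positive and decreasing, and there each of them is a strict local maximum. Hence the maximizer is unique, and all parts of Theorem 3 apply.

*Logistic benchmark.* For scale $\varsigma$ we have $f/F=(1-F)/\varsigma$. Parts (i) and (ii) of Theorem 3 apply with $s_*=1/\varsigma$.

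*Normal benchmark.* Let $Y$ have standard deviation $\sigma_Y$. Then $s_*=\infty$. With $c=\sigma_Y/\lambda$, equations (11) become

$$1-\Phi(c)=\frac{c^2}{T^2},\qquad K=c\,\frac{\sigma}{\sigma_Y}\,\frac{\sqrt n}{T}.$$

Hence $c^2\sim2\log\log(N/\sqrt n)$, and Theorem 2 gives

$$\hat K\sim\frac{\sigma}{\sigma_Y}\sqrt{\frac{n\,\log\log(N/\sqrt n)}{(1+\rho)\log(N/\sqrt n)}}.$$

For the dimensions of the experiment in [4], $n=616$ and $N=719$, and for $\rho=0$, we find $t\approx2.59$, $c\approx1.02$ and $K\approx9.7\,\sigma/\sigma_Y$. The 22 assets reported there would correspond to a residual volatility about 2.3 times that of the benchmark. This is only a comparison of magnitudes. The benchmark in [4] was selected after the returns had been observed, real residuals are neither normal nor exchangeable, and our theorems give no error bounds for a fixed sample size.
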